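# Endpoint Interior Regularity for a Family of Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## 1. – Introduction.

Brézis and Stampacchia [5] studied fourth order variational inequalities in which the constraint acts on the Laplacian of the unknown, and Torelli [18] extended their work to higher order. We recall the setting of [18], which is kept throughout this paper.

Let $\Omega$ be a bounded open set of $\mathbb R^n$, $n\ge2$. Let $E$ be a real Banach space with continuous embeddings
$$W_0^{2m,p}(\Omega)\subset E\subset W^{2m,p}(\Omega),\qquad 2\le p<\infty .$$
Let $\Lambda=\sum_{|\gamma|\le 2m}c_\gamma\partial^\gamma$ be an elliptic operator with real coefficients in $C^\infty(\bar\Omega)$, and let $\alpha,\beta\in C^\infty(\bar\Omega)$ satisfy $\alpha<0<\beta$ on $\bar\Omega$. Put
$$\mathcal K=\{v\in E:\ \alpha\le\Lambda v\le\beta\ \text{ a.e. in }\Omega\}.$$
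Given $f\in E'$, the problem is
$$u\in\mathcal K;\qquad \int_\Omega\Lambda u\,\Lambda(v-u)\,dx\ge\langle f,v-u\rangle,\quad\forall v\in\mathcal K. \tag{1.1}$$

Theorem 4.1 of [18] assumes that $\Lambda$ is strongly elliptic with closed range, and that $f$ is orthogonal to its kernel and satisfies
$$f\in L^q(\Omega),\qquad q>\max\Big(\frac n{2m-1},1\Big). \tag{1.2}$$
Its conclusion is that $\Lambda u\in W^{1,\infty}_{\rm loc}(\Omega)$ and $u\in W^{2m+1,r}_{\rm loc}(\Omega)$ for every $r<\infty$, while in general $u\notin W^{2m+2,r}_{\rm loc}(\Omega)$. To my knowledge this is still the best result for (1.1). It does not decide whether the derivatives of order $2m+1$ are bounded, and it does not describe those of order $2m+2$.

We settle both points (Theorem 4.1 below):

*if $u$ solves* (1.1) *and $f$ satisfies* (1.2), *then*
$$D^{2m+1}u\in L^\infty_{\rm loc}(\Omega)\cap BV_{\rm loc}(\Omega),$$
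*and $D^{2m+2}u$ is the sum of an explicit surface measure on the free boundary and of a function in $L^r_{\rm loc}(\Omega)$, for every $r\in(1,\infty)$ with $1/r\ge 1/q-(2m-2)/n$.*

So this surface measure is the only obstruction to $W^{2m+2,r}_{\rm loc}$ regularity. No regularity or nondegeneracy of the free boundary is assumed.

Condition (1.2) can also be weakened. When $n>2m-1$, boundedness holds for $f$ in the critical Lorentz space $L^{n/(2m-1),1}_{\rm loc}$. In every dimension, bounded variation holds for $f\in (L\log L)_{\rm loc}$. Examples show that the second Lorentz index cannot be raised and, for $m=1$, that $L\log L$ cannot be replaced by $L^1$.

For the hinged plate of [5], on a smooth domain, the result holds up to the boundary. For the clamped plate we give an example in a disc, with smooth $f,\alpha,\beta$, in which $\Delta u$ has no limit at a boundary point. The general theorem is therefore necessarily local.

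As in [5] and [18], the starting point is that $\Lambda u$ is the truncation between $\alpha$ and $\beta$ of a solution $w$ of $\Lambda^*w=f$. The regularity of truncations is known from Bourdaud–Meyer [3], Oswald [12] and Savaré [13], and under (1.2) one obtains $\nabla\Lambda u\in L^\infty_{\rm loc}\cap BV_{\rm loc}$. For the second order obstacle problem, a comparable $BV$ estimate for the operator applied to the solution is due to Brézis and Kinderlehrer [4]. Linear theory cannot transfer this information to the individual derivatives of $u$, because singular integrals are unbounded both on $L^\infty$ and on $BV$. For semilinear equations of second order the $L^\infty$ difficulty is treated by other methods in [8] and [14].

The new tool is an estimate for $T|g|$, where $T$ is an even singular integral (Section 2). In Section 3 we prove the representation of $\Lambda u$ for the wider class of data needed here. Section 4 contains the main theorem and the examples.

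## 2. – Preliminaries.

If $D^jv$ is a Radon measure, we write $D^jv=D^j_av\,dx+D^j_sv$ for its Lebesgue decomposition. Surface measure is denoted by $dS$, and the Hardy–Littlewood maximal operator by $M$. We put $X_q=L^q(\mathbb R^n)$ for $1<q<\infty$, and we let $X_1$ be the real Hardy space $\mathcal H^1(\mathbb R^n)$. In this section constants depend only on $n$ and $q$.

Let $K\in C^\infty(\mathbb R^n\setminus\{0\})$ be a complex valued kernel which is even, is homogeneous of degree $-n$, and has mean zero on the unit sphere. We normalize it by $\|K\|_{C^2(S^{n-1})}\le1$ and put $Th=\mathrm{p.v.}\,K*h$. This section is devoted to the following estimate.

**LEMMA 2.1.** *Let $g\in W^{2,1}(\mathbb R^n)$ be real valued with compact support.*

(i) *For a.e. $x$,*
$$\big|\nabla T|g|(x)\big|\le C\int_{\mathbb R^n}\frac{|D^2g(y)|}{|x-y|^{n-1}}\,dy. \tag{2.1}$$

(ii) *If $D^2g\in X_q$, $1\le q<\infty$, then $D^2T|g|$ is a Radon measure and*
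$$\big\|D_a^2T|g|\big\|_{L^q}\le C\|D^2g\|_{X_q},\qquad \big|D^2_sT|g|\big|(\mathbb R^n)\le C\|D^2g\|_{L^1}. \tag{2.2}$$

**REMARK 2.1.** The same statements hold, and are known, with the identity in place of $T$ (cf. [13]). Estimate (2.1) is then the usual potential bound for $\nabla g$.

For (2.2), let $g$ be smooth and $\Phi(t)=\sqrt{t^2+\delta^2}-\delta$. Then
$$D^2\Phi(g)=\Phi'(g)D^2g+\Phi''(g)\nabla g\otimes\nabla g,\qquad \int\Phi''(g)|\nabla g|^2=-\int\Phi'(g)\Delta g .$$
Letting $\delta\to0$ and then approximating $g$, we find that $D^2|g|$ has mass at most $C\|D^2g\|_{L^1}$. Its absolutely continuous density is the approximate differential of $\nabla|g|$. Since $\nabla|g|=\pm\nabla g$ a.e., the locality of approximate differentials [2, Ch. 3] gives $|D^2_a|g||=|D^2g|$ a.e.

**REMARK 2.2.** The proof uses the vanishing of the integral of $K$ on hemispheres, a classical property of even kernels (see Mateu, Orobitg and Verdera [9]). Cruz and Tolsa [6] exploit this cancellation by comparing a Lipschitz domain with a half-plane at every scale, and we compare $g$ with affine functions in the same spirit. Here, however, $\{g>0\}$ has no regularity. The essential step is Lemma 2.4, which sums the errors without any hypothesis on this set.

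Fix a smooth radial function $\eta$ with $0\le\eta\le1$, $\eta=0$ near $0$, and $\eta(y)=1$ for $|y|\ge1/2$. For $k\in\mathbb Z$ put
$$r_k=2^{-k},\qquad K_k(y)=\eta(y/r_k)K(y),\qquad L_k=K_{k+1}-K_k .$$
Then $L_k$ is supported in $\{|y|\le r_k/2\}$, and $|D^iL_k|\le Cr_k^{-n-i}$ for $i\le2$. By Calderón–Zygmund theory [15], [16], convolution with $K_k$ is bounded from $X_q$ to $L^q$ uniformly in $k$, and $K_k*h\to Th$ in $L^q$ as $k\to+\infty$ for each $h\in X_q$.

We first treat affine functions.

**LEMMA 2.2.** *There are a vector valued map $G$ and a matrix valued map $A$ on $\mathbb R\times\mathbb R^n$, with Lipschitz constants at most $C$, such that*
$$|G(a,b)|+|A(a,b)|\le C|b|,\qquad A(a,b)=0\ \text{ if }|a|\ge|b|/2, \tag{2.3}$$
*and with the following property. Put $G_k(a,b)=G(a/r_k,b)$ and $A_k(a,b)=r_k^{-1}A(a/r_k,b)$. If $\ell(y)=a+b\cdot(y-x)$, then*
$$\nabla L_k*|\ell|(x)=(G_{k+1}-G_k)(a,b),\qquad D^2L_k*|\ell|(x)=(A_{k+1}-A_k)(a,b). \tag{2.4}$$

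**PROOF.** For $|\nu|=1$ and $t\in\mathbb R$ let
$$\psi(\nu,t)=\int_{y\cdot\nu=t}K_0\,dS .$$
We have $|K_0(y)|+(1+|y|)|\nabla K_0(y)|\le C(1+|y|)^{-n}$, which is integrable on hyperplanes. Hence $\psi$ is $C^1$, and it is bounded together with its first derivatives. It is even in $t$. If $|t|\ge1/2$, then $K_0=K$ on the hyperplane, and central projection onto the sphere gives
$$\psi(\nu,t)=\frac1{|t|}\int_{|\theta|=1,\ \theta\cdot\nu>0}K\,dS=0 .$$

For $b\ne0$ put $\nu=b/|b|$, $s=a/|b|$ and
$$G(a,b)=b\int_{-s}^s\psi(\nu,t)\,dt,\qquad A(a,b)=2|b|\,\psi(\nu,s)\,\nu\otimes\nu ,$$
and set $G(a,0)=0$, $A(a,0)=0$. Then (2.3) holds. The first derivatives of $\nu$ and $s$ are bounded by $C/|b|$ and $(1+|s|)/|b|$ respectively, and differentiation with respect to $s$ gives zero when $|s|>1/2$. Thus $G$ and $A$ have bounded gradients on $\{b\ne0\}$. Being continuous, they are Lipschitz on the whole space.

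For $b=0$ both sides of the identities (2.4) vanish. For $b\neq0$ we have $\nabla|\ell|=b\operatorname{sgn}\ell$, and $D^2|\ell|$ is the measure $2|b|\,\nu\otimes\nu\,dS$ on $\{\ell=0\}$. The integral of $K_k$ on $\{y\cdot\nu=t\}$ equals $r_k^{-1}\psi(\nu,t/r_k)$. Integration along these hyperplanes gives (2.4). ∎

Now let $g$ be as in Lemma 2.1. Denote by $M_kh(x)$ the mean of $h$ on $B(x,r_k)$, and put
$$a_k=M_kg,\qquad b_k=M_k\nabla g,\qquad \ell_{k,x}(y)=a_k(x)+b_k(x)\cdot(y-x),$$
$$\omega_k(x)=r_k^{-1}M_k\big(|\nabla g-b_k(x)|\big)(x),\qquad N=\sup_k\omega_k .$$
By Poincaré's inequality there is $C_0=C_0(n)$ such that, at every point $x$,
$$\begin{aligned}&M_k|g-\ell_{k,x}|\le C_0r_k^2\omega_k, &&\omega_k\le C_0M_k|D^2g|,\\ &|a_{k+1}-a_k|\le C_0r_k^2\omega_k,\qquad&&|b_{k+1}-b_k|\le C_0r_k\omega_k .\end{aligned} \tag{2.5}$$

If $y\in B(x,r_k)$ is a Lebesgue point of $g$ and $\nabla g$, then
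$$\omega_k(x)+r_k^{-1}|\nabla g(y)-b_k(x)|+r_k^{-2}|g(y)-\ell_{k,x}(y)|\le CN(y). \tag{2.6}$$
For $x=y$ this follows by summing the second line of (2.5). In general $B(x,r_k)\subset B(y,r_{k-1})$, and averaging on the smaller ball gives
$$\omega_k(x)+r_k^{-1}|b_k(x)-b_{k-1}(y)|+r_k^{-2}|a_k(x)-\ell_{k-1,y}(x)|\le C\omega_{k-1}(y).$$
This reduces (2.6) to the case $x=y$.

The function $N$ is a maximal function of Calderón type, and the next lemma is known (for $q=1$ see Miyachi [10]). We include the short proof.

**LEMMA 2.3.** *If $D^2g\in X_q$, $1\le q<\infty$, then $\|N\|_{L^q}\le C\|D^2g\|_{X_q}$.*

**PROOF.** For $q>1$ use $N\le C_0M|D^2g|$.

Let $q=1$. For a vector field $V$, let $N^*V(x)$ be the supremum over $r>0$ of $r^{-1}$ times the mean oscillation of $V$ on $B(x,r)$. We have $\nabla g=\nabla\mathcal E*\Delta g$, where $\mathcal E$ is the fundamental solution of $\Delta$. By the atomic decomposition of $\Delta g$, subadditivity and scaling, it suffices to bound $\|N^*V\|_{L^1}$ for $V=\nabla\mathcal E*h$, where $h$ is supported in $B(0,1)$, $|h|\le1$ and $\int h=0$.

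In this case $\|\nabla V\|_{L^2}\le C$ and $|V(x)|\le C(1+|x|)^{-n}$, while $|\nabla V(x)|\le C|x|^{-n-1}$ for $|x|\ge2$. On $B(0,4)$ we use $N^*V\le CM|\nabla V|$. For $|x|\ge4$, treating $r\le|x|/2$ and $r>|x|/2$ separately, we obtain $N^*V(x)\le C|x|^{-n-1}\log|x|$, which is integrable. ∎

The series $\sum_k\omega_k$ need not converge, but only part of it will be needed. The scales at which $\ell_{k,x}$ comes close to vanishing on $B(x,r_k)$ form the set
$$Z(x)=\{k\in\mathbb Z:\ |a_k(x)|\le r_k|b_k(x)|+2C_0r_k^2\omega_k(x)\}.$$
For $k\notin Z(x)$ let $\varepsilon_k(x)=\operatorname{sgn}a_k(x)\in\{-1,1\}$. Let $\varepsilon(x)=1$ if $g(x)\ge0$, and $\varepsilon(x)=-1$ otherwise. With $t^-=\max(-t,0)$, define
$$\Sigma_1(x)=\sum_{k\in Z(x)}\omega_k(x),\qquad \Sigma_2(x)=\sum_{\substack{k\notin Z(x)\\ \varepsilon_k(x)\ne\varepsilon(x)}}\omega_k(x),$$
$$\Sigma_3(x)=\sum_{k\notin Z(x)}r_k^{-2}M_k\big((\varepsilon_k(x)g)^-\big)(x),$$
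and put $\Sigma=\Sigma_1+\Sigma_2+\Sigma_3$.

**LEMMA 2.4.** *If $N\in L^q$, $1\le q<\infty$, then $\|\Sigma\|_{L^q}\le C\|N\|_{L^q}$.*

**PROOF.** *Step 1: $\Sigma_2\le\Sigma_1$ a.e.* Fix a Lebesgue point $x$ of $g$ and $\nabla g$ with $N(x)<\infty$, and put $d_j=r_j^{-2}|a_j(x)|$. Call $j$ *small* if $d_j\le2C_0\omega_j$. Every small index belongs to $Z(x)$. If $j$ is not small, then $|a_{j+1}-a_j|<|a_j|/2$ by (2.5). In that case $a_{j+1}$ has the sign of $a_j$, and $d_{j+1}\ge2d_j>0$.

Let $k$ occur in $\Sigma_2(x)$. Then $k$ is not small and $\varepsilon_kg(x)\le0$. If no $j>k$ were small, all the $a_j$ with $j\geq k$ would have sign $\varepsilon_k$, and $d_j$ would tend to infinity. This is impossible, since (2.6) would then give
$$d_j\le r_j^{-2}|a_j-g(x)|\le CN(x).$$
So there is a first small index $j>k$, and
$$2C_0\omega_k<d_k\le2^{k-j}d_j\le2C_0\,2^{k-j}\omega_j .$$
Since $\sum_{k<j}2^{k-j}=1$, summation gives $\Sigma_2(x)\le\Sigma_1(x)$.

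*Step 2: the terms of $\Sigma_1$ and $\Sigma_3$.* Choose $\delta=\delta(n)\in(0,1)$ so that a slab of width $4\delta$ covers at most a quarter of a unit ball. Choose $C_1\ge2C_0$ so that $C_0/(\delta C_1)+2/C_1\le1/4$. Put
$$Y_k=\{y:\ 0<\tfrac\delta2r_k|\nabla g(y)|\le|g(y)|\le8r_k|\nabla g(y)|\}$$
and, for a sufficiently large $C_2=C_2(n)$,
$$h_k=N\,\mathbf 1_{Y_k}+\frac{|\nabla g|}{r_k}\,\mathbf 1_{\{|\nabla g|\le C_2r_kN\}}+\frac{|g|}{r_k^2}\,\mathbf 1_{\{|g|\le C_2r_k^2N\}} .$$
Each point belongs to a bounded number of the sets $Y_k$. At a fixed point, the other two terms form geometric sequences in $k$, cut off at the level $C_2N$. Therefore
$$\sum_kh_k\le CN\quad\text{a.e.} \tag{2.7}$$

We claim that the $k$-th term of $\Sigma_1(x)$ or $\Sigma_3(x)$ is at most $CM_kh_k(x)$. Write $B=B(x,r_k)$ and $\ell=\ell_{k,x}$. There are three cases.

First let $k\in Z(x)$ and $|b_k|\le C_1r_k\omega_k$. By (2.6), $|\nabla g|\le C_2r_kN$ a.e. on $B$. Thus
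$$\omega_k(x)\le2r_k^{-1}M_k|\nabla g|(x)\le2M_kh_k(x).$$

Next let $k\in Z(x)$ and $|b_k|>C_1r_k\omega_k$. Then $|a_k|\le2r_k|b_k|$, so $|\ell|\le3r_k|b_k|$ on $B$. The slab $\{|\ell|<2\delta r_k|b_k|\}$ covers at most a quarter of $B$. By Chebyshev's inequality and the choice of $C_1$, so does the set where
$$|g-\ell|>\delta r_k|b_k|\quad\text{or}\quad|\nabla g-b_k|>|b_k|/2 .$$
On the rest of $B$ we have
$$\delta r_k|b_k|\le|g|\le4r_k|b_k|,\qquad \tfrac12|b_k|\le|\nabla g|\le\tfrac32|b_k| .$$
Hence $Y_k$ covers at least half of $B$. Since $\omega_k(x)\le CN$ a.e. on $B$ by (2.6), the claim follows in this case.

Finally let $k\notin Z(x)$. Then $\varepsilon_k\ell>0$ on $B$. At almost every $y\in B$ with $\varepsilon_kg(y)<0$ we therefore have
$$|g(y)|\le|g(y)-\ell(y)|\le C_2r_k^2N(y).$$
Thus $r_k^{-2}(\varepsilon_kg)^-\le h_k$ a.e. on $B$, and the claim is proved.

*Step 3: summation.* Let $0\le\varphi\in L^{q'}$. The operators $M_k$ are symmetric, so Steps 1 and 2 and (2.7) give
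$$\int\Sigma\,\varphi\le C\sum_k\int h_k\,M_k\varphi\le C\int N\,M\varphi\le C\|N\|_{L^q}\|\varphi\|_{L^{q'}} .$$
The last inequality holds because $1<q'\le\infty$. ∎

**PROOF OF LEMMA 2.1.** Since $|g|\in W^{1,n/(n-1)}$, we have $K_j*|g|\to T|g|$ in that space as $j\to+\infty$. It remains to estimate the derivatives of $K_j*|g|$.

(i) By (2.5), replacing $g$ by $\ell_{k,x}$ changes $\nabla L_k*|g|(x)$ by at most $Cr_k\omega_k(x)$. Using (2.4), the Lipschitz continuity of $G$, and (2.5) again, we obtain
$$\big|\nabla L_k*|g|-G_{k+1}(a_{k+1},b_{k+1})+G_k(a_k,b_k)\big|\le Cr_k\omega_k .$$
As $k\to-\infty$, both $\nabla K_k*|g|$ and $b_k$ tend to zero. Summing over $k<j$ and using (2.3) and (2.5),
$$\big|\nabla K_j*|g|\big|\le C|b_j|+C\sum_{k<j}r_k\omega_k\le C\sum_{k<j}r_k\omega_k\le C\sum_{k\in\mathbb Z}r_kM_k|D^2g| .$$
The last sum is bounded by the right side of (2.1). Let $j\to+\infty$.

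(ii) Put
$$e_k(x)=\big(D^2L_k*(|g|-\varepsilon(x)g)\big)(x)-A_{k+1}(a_{k+1},b_{k+1})+A_k(a_k,b_k),$$
where the $a$'s and $b$'s are evaluated at $x$. Convolution with $D^2L_k$ annihilates affine functions, so the argument used in (i) gives $|e_k|\le C\omega_k$ for every $k$.

We need more when $k\notin Z(x)$ and $\varepsilon_k(x)=\varepsilon(x)$. In that case $|a_k|>r_k|b_k|$, and (2.5) gives
$$|a_{k+1}|>r_k|b_k|+C_0r_k^2\omega_k\ge r_k|b_{k+1}| .$$
By (2.3), both terms containing $A$ vanish. Since $|g|-\varepsilon_kg=2(\varepsilon_kg)^-$, we get
$$|e_k(x)|\le Cr_k^{-2}M_k\big((\varepsilon_k(x)g)^-\big)(x).$$
Together the two bounds give $\sum_k|e_k|\le C\Sigma$. The sum of the $e_k$ over $k<j$ telescopes, with no contribution from $k=-\infty$, and so
$$\big|D^2K_j*|g|\big|\le|K_j*D^2g|+C\Sigma+|A_j(a_j,b_j)| . \tag{2.8}$$

To bound the last term, fix $0\le\phi\in C_c^\infty(B(0,1))$ with $\int\phi=1$ and $\phi>0$ on $\bar B(0,3/4)$. Put $\phi_j=r_j^{-n}\phi(\cdot/r_j)$, and let $\mu$ be the total variation measure of $\Delta|g|$. If $A_j(a_j,b_j)\ne0$ at $x$, then $b_j\neq0$ and the hyperplane $\{\ell_{j,x}=0\}$ meets $B(x,r_j/2)$. Consequently
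$$\Delta\phi_j*|\ell_{j,x}|(x)=2|b_j|\int_{\{\ell_{j,x}=0\}}\phi_j(x-y)\,dS(y)\ge c\,\frac{|b_j|}{r_j} .$$
Replacing $\ell_{j,x}$ by $g$ on the left costs at most $C\omega_j(x)$. By (2.3), it follows that at every point
$$|A_j(a_j,b_j)|\le C\,\phi_j*\mu+CN .$$

Insert this in (2.8), test against smooth compactly supported functions, and let $j\to+\infty$. We find that $D^2T|g|$ is a Radon measure and that
$$\big|D^2T|g|\big|\le C\mu+\big(|TD^2g|+C\Sigma+CN\big)\,dx .$$
Now (2.2) follows from Remark 2.1 and Lemmas 2.3 and 2.4. ∎

## 3. – A representation lemma.

We return to (1.1). When we say that $f\in E'$ belongs to a local function space, we mean that its restriction to $C_c^\infty(\Omega)$ is a function in that space. The formal adjoint of $\Lambda$ is $\Lambda^*$, and
$$\Lambda_0(x,\xi)=\sum_{|\gamma|=2m}c_\gamma(x)\xi^\gamma .$$

We use two standard facts [17]. First, $\Lambda$ has a parametrix $P$: a properly supported classical pseudodifferential operator of order $-2m$ in $\Omega$ such that $P\Lambda-I$ and $\Lambda P-I$ have smooth kernels. Its adjoint $P^*$ is a parametrix of $\Lambda^*$. Second, a properly supported operator of order $d$ maps $W^{k,s}_{\rm loc}$ into $W^{k-d,s}_{\rm loc}$ for $1<s<\infty$.

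The representation below is due to [5] and [18] under their hypotheses, and the idea of finding a multiplier in $(L^\infty)'$ is taken from [18]. The proof given here allows locally integrable data and does not require a closed range.

**LEMMA 3.1.** *Let $u$ solve* (1.1) *with $f\in E'\cap L^1_{\rm loc}(\Omega)$. Then there is a real $w\in L^1_{\rm loc}(\Omega)$ such that $\Lambda^*w=f$ in $\mathcal D'(\Omega)$ and*
$$\Lambda u=\max\big(\alpha,\min(w,\beta)\big)=\tfrac12\big(\alpha+\beta+|w-\alpha|-|w-\beta|\big). \tag{3.1}$$

**PROOF.** Put $U=\Lambda u$ and $J(v)=\langle f,v\rangle-\int U\Lambda v$. Then (1.1) says that $J(v)\le J(u)$ on $\mathcal K$. In particular $J(u)\ge0$, since $0\in\mathcal K$.

The functional $\rho(V)=\operatorname{ess\,sup}\max(V/\alpha,V/\beta)$ is nonnegative, sublinear and continuous on $L^\infty(\Omega)$. If $v\in E$, $\Lambda v\in L^\infty$ and $t>\rho(\Lambda v)$, then $v/t\in\mathcal K$. Hence $J(v)\le J(u)\rho(\Lambda v)$, and in particular $J$ vanishes on the kernel of $\Lambda$. By the Hahn–Banach theorem there is $\lambda\in(L^\infty)'$ such that $\lambda\le J(u)\rho$ and $\lambda(\Lambda v)=J(v)$ for all such $v$. It follows that
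$$\lambda(V-U)\le0\qquad\text{whenever }\alpha\le V\le\beta . \tag{3.2}$$

The distribution $w=U+\lambda|_{C_c^\infty}$ satisfies $\Lambda^*w=f$. For $1<s<n/(n-1)$ we have $f\in W^{-1,s}_{\rm loc}$, and so $w\in L^s_{\rm loc}$. We claim that
$$\lambda(V)=\int(w-U)V\,dx \tag{3.3}$$
for every $V\in L^\infty$ with compact support in $\Omega$.

For smooth $V$ this is the definition of $w$. In general, $v=\operatorname{Re}PV$ has compact support and belongs to $W^{2m,t}$ for all $t<\infty$, and $\Lambda v=V+\varphi$ with $\varphi\in C_c^\infty(\Omega)$. Mollifying $v$ gives $\langle f,v\rangle=\int w\Lambda v$. So (3.3) holds for $V+\varphi$, and hence for $V$.

Let $W=\max(\alpha,\min(w,\beta))$, so that $(w-W)(W-U)\ge0$. For a compact set $Q\subset\Omega$, use (3.2) with $V=U+\mathbf 1_Q(W-U)$. By (3.3),
$$0\ge\int_Q(w-U)(W-U)\ge\int_Q(W-U)^2 .$$
Therefore $U=W$ a.e. ∎

## 4. – Applications.

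**a)** We first pass from convolution operators to variable coefficients.

**LEMMA 4.1.** *Let $g\in W^{2,1}(\mathbb R^n)$ be real valued with compact support in $\Omega$, and let $v=P|g|$.*

(i) *If $D^2g\in L^{n,1}$, then $g\in C^1$ and $v\in W^{2m+1,\infty}_{\rm loc}(\Omega)$.*

(ii) *If $D^2g\in X_q$, $1\le q<\infty$, then $D^{2m+2}v$ is a Radon measure in $\Omega$ and $D_a^{2m+2}v\in L^q_{\rm loc}(\Omega)$.*

**PROOF.** The function $|x|^{1-n}$ belongs to $L^{n/(n-1),\infty}$, the dual of $L^{n,1}$. In case (i), therefore, the right side of (2.1) is bounded and $\nabla g=\nabla\mathcal E*\Delta g$ is continuous. Take $s=2n$ in case (i) and $s=\max(q,n/(n-1))$ in case (ii). In both cases $|g|\in W^{1,s}$.

Fix $\chi\in C_c^\infty(\Omega)$ and $|\gamma|=2m$. The operator $\chi\partial^\gamma P$ has order zero, and its principal symbol
$$\sigma(x,\xi)=\chi(x)\,\xi^\gamma/\Lambda_0(x,\xi)$$
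is *even* in $\xi$. The remaining part has order $-1$, and cutting off $\sigma$ near $\xi=0$ changes $\sigma(x,D)|g|$ by a smooth function. Hence
$$\chi\,\partial^\gamma v-\sigma(x,D)|g|\in W^{2,s}_{\rm loc}(\Omega). \tag{4.1}$$

Expand $\sigma$ in a Fourier series in $x$ on a cube containing $\bar\Omega$:
$$\sigma(x,\xi)=\sum_{j\in\mathbb Z^n}e^{i\tau j\cdot x}\sigma_j(\xi).$$
Each $\sigma_j$ is even and homogeneous of degree zero, and all its $C^k(S^{n-1})$ norms decrease faster than any power of $|j|$.

By [15, Ch. III, §3], $\sigma_j(D)=t_jI+T_j$, where $t_j$ is a constant and $T_j$ has a smooth, even, homogeneous kernel of mean zero. The passage from symbol to kernel acts diagonally on spherical harmonics, with factors of polynomial growth. Thus $|t_j|$ and the $C^2(S^{n-1})$ norms of these kernels also decrease rapidly.

Put $v_j=\sigma_j(D)|g|$. The norms $\|v_j\|_{W^{1,s}}$ decrease rapidly. By Lemma 2.1 and Remark 2.1, so do $\|v_j\|_{W^{1,\infty}}$ in case (i), and $\|D^2_av_j\|_{L^q}+|D_s^2v_j|(\mathbb R^n)$ in case (ii). We may therefore differentiate
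$$\sigma(x,D)|g|=\sum_je^{i\tau j\cdot x}v_j$$
term by term in $\Omega$. In case (i) its gradient is bounded. In case (ii) its Hessian is a measure with absolutely continuous density in $L^q$, since a series of singular measures converging in total variation has a singular sum. Together with (4.1), this proves the lemma. ∎

**b)** For the boundedness result we use the following condition, which is weaker than (1.2):
$$\begin{cases}f\in L^{n/(2m-1),\,1}_{\rm loc}(\Omega)&\text{if }n>2m-1,\\[2pt] f\in L^q_{\rm loc}(\Omega)\text{ for some }q>1&\text{if }n\le2m-1.\end{cases} \tag{4.2}$$

**THEOREM 4.1.** *Let $\Omega,E,\Lambda,\alpha,\beta$ be as in Section 1, let $f\in E'$, and let $u$ solve* (1.1).

(i) *If* (4.2) *holds, then $u\in W^{2m+1,\infty}_{\rm loc}(\Omega)$.*

(ii) *If $f\in(L\log L)_{\rm loc}(\Omega)$, then $D^{2m+1}u\in BV_{\rm loc}(\Omega)$. If $f\in L^q_{\rm loc}(\Omega)$ with $1<q<\infty$, then moreover*
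$$D_a^{2m+2}u\in L^r_{\rm loc}(\Omega)\qquad\text{whenever }1<r<\infty,\quad\frac1r\ge\frac1q-\frac{2m-2}n . \tag{4.3}$$

(iii) *If* (4.2) *holds, the function $w$ of Lemma 3.1 is $C^1$. Consider the disjoint $C^1$ hypersurfaces*
$$\Gamma_\alpha=\{w=\alpha,\ \nabla w\ne\nabla\alpha\},\qquad\Gamma_\beta=\{w=\beta,\ \nabla w\ne\nabla\beta\},$$
*with unit normal $\nu$. Put $\kappa=|\nabla(w-\alpha)|$ on $\Gamma_\alpha$ and $\kappa=-|\nabla(w-\beta)|$ on $\Gamma_\beta$. Then*
$$D_s^{2m+2}u=\frac{\kappa}{\Lambda_0(x,\nu)}\ \nu^{\otimes(2m+2)}\ dS\big|_{\Gamma_\alpha\cup\Gamma_\beta}. \tag{4.4}$$
*In particular $D^{2m+1}u\in L^\infty_{\rm loc}(\Omega)\cap SBV_{\rm loc}(\Omega)$.*

**PROOF.** Let $\Omega'\Subset\Omega$ be open. Choose $0\le\zeta\in C_c^\infty(\Omega)$ equal to $1$ on $\Omega'$, and $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $\operatorname{supp}\zeta$. Put
$$g_1=\zeta(w-\alpha),\qquad g_2=\zeta(w-\beta).$$
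By (3.1) and ellipticity,
$$u-\tfrac12P|g_1|+\tfrac12P|g_2|\in C^\infty(\Omega'). \tag{4.5}$$
Since $\Lambda^*w=f$, each $D^2g_i$ differs by a test function from
$$Rf=D^2\big(\zeta P^*(\chi f)\big).$$
The operator $R$ has order $2-2m$ and a compactly supported kernel. By Sobolev's inequality it maps $L^q$ into $L^r$ for the exponents in (4.3).

(i) If $n>2m-1$, real interpolation shows that $R$ maps $L^{n/(2m-1),1}$ into $L^{n,1}$. If $n\le2m-1$ and $q>1$, then $1/q-(2m-2)/n<1/n$, so that $Rf\in L^r$ for some $r>n$. In both cases $D^2g_i\in L^{n,1}$. Lemma 4.1(i) and (4.5) give the assertion, and also show that $w\in C^1$.

(ii) For $f\in L^q_{\rm loc}$ apply Lemma 4.1(ii) with exponent $r$.

If $f\in(L\log L)_{\rm loc}$, then $M(\chi f)$ is locally integrable, so $\chi f$ belongs to the local Hardy space $h^1$. Pseudodifferential operators of order at most zero preserve $h^1$, and a compactly supported element of $h^1$ with integral zero belongs to $\mathcal H^1$ (Goldberg [7]). Hence $D^2g_i\in X_1$, and Lemma 4.1(ii) applies again.

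(iii) Condition (4.2) implies the hypothesis of (ii), so $D^{2m+2}u$ is a measure. We first compute $D_s^2\Lambda u$.

Let $g$ be $g_1$ or $g_2$. Off the closed set $\{g=0,\nabla g=0\}$, the Gauss–Green formula shows that $D_s^2|g|$ is the measure $2|\nabla g|\,\nu\otimes\nu\,dS$ on $\{g=0\}$. At every point of that closed set, the $BV$ field $\nabla|g|$ is continuous and equal to zero. The jump part of the derivative of a $BV$ field vanishes on its continuity points, and the Cantor part vanishes on each level set of its approximate limit [2, Prop. 3.92]. So this set carries no singular mass, and (3.1) yields
$$D^2_s\Lambda u=\kappa\,\nu\otimes\nu\,dS\big|_{\Gamma_\alpha\cup\Gamma_\beta}. \tag{4.6}$$

Alberti's theorem [1] states that, for a $BV$ map $V$, the density of $D_sV$ with respect to $|D_sV|$ has rank one $|D_sV|$-a.e. Apply it to $V=D^{2m+1}u$. The density has the form $\Theta\otimes e$ with $|e|=1$. It is also a fully symmetric tensor, so it is a multiple of $e^{\otimes(2m+2)}$. Thus
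$$D_s^{2m+2}u=e^{\otimes(2m+2)}\,\vartheta$$
for a signed Radon measure $\vartheta$.

When $\Lambda u$ is differentiated twice, the terms containing at most $2m+1$ derivatives of $u$ are locally integrable. Therefore
$$D_s^2\Lambda u=\Lambda_0(x,e)\,e\otimes e\;\vartheta .$$
Comparing traces with (4.6) gives $\Lambda_0(x,e)\vartheta=\kappa\,dS|_{\Gamma_\alpha\cup\Gamma_\beta}$. Since $\Lambda_0(x,e)\ne0$, comparing the matrices gives $e=\pm\nu$, $|\vartheta|$-a.e. This is (4.4). ∎

**REMARK 4.1.** For the hinged plate the result is global. Let $\Omega$ be smooth, $\Lambda=\Delta$, $E=H^2\cap H^1_0$, and $f\in L^q(\Omega)$ with $n<q<\infty$. Let $F\in W^{2,q}\cap H_0^1$ solve $\Delta F=f$. Since $\Delta$ maps $E$ onto $L^2$, (1.1) says that $\Delta u=\max(\alpha,\min(F,\beta))$.

The function $F$ is continuous and vanishes on $\partial\Omega$. So $\Delta u=F$ near $\partial\Omega$, and $u$ is of class $W^{4,q}$ there, up to the boundary. With Theorem 4.1 this gives
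$$D^3u\in L^\infty(\Omega)\cap SBV(\Omega),\qquad D^4_au\in L^q(\Omega),$$
which improves Theorem 1 of [5].

**c)** The next four examples concern the sharpness of the interior statements. In all of them $\Omega$ is the unit ball and
$$\Lambda=\Delta^m,\qquad E=H^{2m}\cap H_0^m,\qquad \beta=-\alpha=1,\qquad\langle f,v\rangle=\int F\,\Delta^mv\,dx,$$
where $F\in L^2$ has compact support in $\Omega$. Thus $f=\Delta^mF$ in $\mathcal D'(\Omega)$. Since $\Delta^m:E\to L^2$ is an isomorphism, the solution is given by $\Delta^mu=\max(-1,\min(F,1))$.

**EXAMPLE 4.1.** Let $F$ be smooth and equal to $1+x_1$ near $0$. Then $\Delta^mu=1-x_1^-$ near $0$. Hence, even for smooth data, $u$ need not belong to $C^{2m+1}$ or to $W^{2m+2,1}_{\rm loc}$.

**EXAMPLE 4.2.** Let $n=2$ and $m=1$, and let $F$ be smooth and equal to $1+x_1x_2$ near $0$. In polar coordinates $(\varrho,\theta)$, near $0$,
$$\Delta u=1+\tfrac12x_1x_2-\tfrac14\varrho^2|\sin2\theta| .$$
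We have $-\frac14|\sin2\theta|=\frac1{3\pi}\cos4\theta+h(\theta)$, with $h$ orthogonal to $e^{\pm4i\theta}$. Let $\Phi$ be a periodic solution of $\Phi''+16\Phi=h$. It is smooth on each closed quadrant. Near $0$, up to a smooth function,
$$u=\frac1{24\pi}\varrho^4\log\varrho\,\cos4\theta+\varrho^4\Phi(\theta).$$
So $D_a^4u$ is unbounded, and (4.3) fails for $r=\infty$ even with smooth data.

**EXAMPLE 4.3.** Let $n>2m-1$. Let $F=x_1\log\log(1/|x|)$ near $0$, with $F$ smooth elsewhere and $|F|<1$. Near $0$,
$$|f|\le C\,\frac{|x|^{1-2m}}{\log(1/|x|)},$$
so $f\in L^{n/(2m-1),t}$ for every $t>1$. But $\nabla\Delta^mu=\nabla F$ is unbounded. The second Lorentz index in (4.2) therefore cannot be raised. In particular, $f\in L^{n/(2m-1)}$ does not suffice for (i).

**EXAMPLE 4.4.** Let $m=1$. By Ornstein's theorem [11], the ratio $\|D^2\varphi\|_{L^1}/\|\Delta\varphi\|_{L^1}$ is unbounded over test functions on a cube. Extending $\varphi$ periodically and replacing it by $k^{-2}\varphi(kx)$, with $k\in\mathbb N$ large and the origin at a vertex, preserves both norms on the cube and makes $\sup|\varphi|$ small.

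We can thus choose test functions $\varphi_j$, supported in disjoint cubes inside $B(0,1/2)$, with
$$|\varphi_j|\le\tfrac12,\qquad\|\Delta\varphi_j\|_{L^1}\le2^{-j},\qquad\|D^2\varphi_j\|_{L^1}\ge1 .$$
For $F=\sum\varphi_j$ we have $f\in L^1$, while $D^2\Delta u=D^2F$ is not a Radon measure. So for $m=1$ one cannot replace $L\log L$ by $L^1$ in (ii).

**d)** Finally we show that Remark 4.1 has no analogue for the clamped plate with general smooth $\alpha$ and $\beta$.

**EXAMPLE 4.5.** Let $\Omega$ be the unit disc of $\mathbb C$, $\Lambda=\Delta$ and $E=H_0^2(\Omega)$. Consider the Poisson kernel
$$\Pi(z)=\operatorname{Re}\frac{1+z}{1-z},$$
which is positive, harmonic and integrable in $\Omega$. Its Fourier expansion gives
$$\int_\Omega\Pi\,h\,dx=\pi\int_0^1h(t)\,dt$$
for every holomorphic polynomial $h$. Since $\Pi(z)-1=2\Pi(2z-1)$, the set $\{\Pi>1\}$ is the disc $|z-\frac12|<\frac12$, and a change of variables gives
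$$\int_\Omega(\Pi-1)^+h\,dx=\pi\int_{1/2}^1h(t)\,dt .$$
From $(1-\Pi)^+=1-\Pi+(\Pi-1)^+$ we deduce
$$\int_\Omega(1-\Pi)^+dx=\frac\pi2,\qquad\int_\Omega(1-\Pi)^+z^k\,dx=-\frac{\pi\,2^{-k-1}}{k+1}\quad(k\ge1). \tag{4.7}$$

Now put
$$\alpha=-1,\qquad\beta(z)=\frac1{20}+|z|^{22}\Big(\frac{27}5-\operatorname{Re}\sum_{k\ge1}\frac{k+12}{k+1}\Big(\frac z2\Big)^k\Big),\qquad f=\Delta\beta .$$
These functions are real analytic near $\bar\Omega$. On $\bar\Omega$ the series is bounded in modulus by $1+11(2\log2-1)<27/5$, so $\beta>0$. Integration in polar coordinates shows that $\beta$ has the same moments (4.7) as $(1-\Pi)^+$.

Let $u\in H^2\cap H^1_0$ solve
$$\Delta u=\beta-(1-\Pi)^+ .$$
By Green's formula and the equality of moments, all Fourier coefficients of the normal derivative of $u$ on $\partial\Omega$ vanish. Hence $u\in H_0^2$. Also $\alpha\le\Delta u\le\beta$, so $u\in\mathcal K$.

Let $v\in\mathcal K$ and $\varphi=v-u$. Then $\Delta\varphi$ is bounded and orthogonal to all functions harmonic near $\bar\Omega$. Since $\Pi(tz)\to\Pi(z)$ in $L^1(\Omega)$ as $t\uparrow1$, it is also orthogonal to $1-\Pi$. Therefore
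$$\int\Delta u\,\Delta\varphi-\int f\varphi=-\int(1-\Pi)^+\Delta\varphi=-\int(\Pi-1)^+\Delta\varphi=\int(\Pi-1)^+(\beta-\Delta v)\ge0,$$
and $u$ is the solution of (1.1).

Every level curve of $\Pi$ in $\Omega$ is a circle tangent to $\partial\Omega$ at $z=1$, so $\Delta u$ has no limit at that point. Moreover, the substitution $\tau=(1+z)/(1-z)$ gives
$$\int_{\Omega\cap\{\Pi<1\}}|\nabla\Pi|^{3/2}\,dx=\sqrt2\int_{\{0<\operatorname{Re}\tau<1\}}\frac{d\tau_1\,d\tau_2}{|\tau+1|}=+\infty .$$
Hence $u\notin W^{3,3/2}(\Omega)$, and $D^3u$ belongs neither to $L^\infty(\Omega)$ nor to $BV(\Omega)$. The word "loc" cannot be removed from Theorem 4.1 above, or from Theorem 4.1 of [18], even for a disc and analytic data.
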